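# Entropy Additivity and the Data-Rate Limit of Distributed Average Tracking for Bounded Time-Invariant Lipschitz-Type Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the communication needed to track the average of N reference signals. The references are trajectories of a time-invariant Lipschitz-type system in a compact forward-invariant set, and the agents use synchronous digital links on a fixed directed graph. Three results are obtained. First, the Kolmogorov–Sinai entropy of a sum of independent, stationary, stochastically continuous processes in continuous time equals the sum of their entropies. This is false in discrete time. Second, a quantitative form of the argument shows that asymptotic tracking requires every proper group of k agents to send out at least kh bits per unit time, where h is the topological entropy of one reference. A bound for nonzero tracking error is also given. Third, when these inequalities are strict and the linear part is stabilizable, tracking is achieved by one algorithm that knows the network and the linear part, but not the nonlinearity, its Lipschitz constant or the invariant set. This algorithm uses growing memory and gain. Thus the average has the same rate threshold as the delivery of every reference to every agent.

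## 1 Introduction

Distributed average tracking (DAT), also called dynamic average consensus, is a building block of sensor fusion, formation control and distributed optimization. One of its main motivations is scalability. Delivering every reference to every agent, known as flooding, costs more as the network grows, whereas the average is a single signal [1].

The class of references that can be tracked has widened steadily. Linear algorithms treat convergent signals [2] and signals with a known linear model [3]. Sliding-mode algorithms treat signals with a bounded derivative of first or higher order [4], [5]. Zhao and Liu [6] posed the problem for Lipschitz-type nonlinear systems, a class that includes chaotic oscillators, and proposed robust, adaptive and continuous algorithms. All these algorithms exchange a fixed number of real-valued signals. That count does not reveal how much information crosses a link.

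For a single nonlinear system, the rate needed for state estimation is governed by entropy [7], [8], [9], [10]. The coders that attain topological entropy in [8], [10] use the model to compute the future trajectory. Network results include finite-rate averaging of constants [11] and rate regions for set invariance [12]. These results do not settle DAT, because a receiver needs only a *sum* of trajectories. Sums of discrete symbols can be much cheaper than the symbols themselves, and their network capacity is difficult to determine [13].

Sums also have a history in ergodic theory. Furstenberg [14] showed that a stationary sequence can be recovered from its sum with a disjoint one, and Garbit [15] removed the integrability assumption. Two processes of positive entropy are never disjoint. Entropies of sums modulo one and of products of independent sequences are studied in [16] and [17], and both operations can lose entropy.

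This paper shows that addition loses no entropy in continuous time, and derives the consequences for DAT. There are three contributions. First, entropy is additive for independent stationary processes that are continuous in probability, without moment or ergodicity assumptions (Theorem 1). To my knowledge this identity is new. Second, for time-invariant Lipschitz-type references in a compact forward-invariant set, no algorithm achieves asymptotic tracking below the flooding rate (Theorem 2). If the references have positive entropy, the rate received by each agent must therefore grow linearly in N. Third, for stabilizable agents on a known synchronous network, any rates strictly above this threshold suffice even when the nonlinearity is unknown, provided memory and gain may grow (Theorem 3). Equality at the threshold is not settled. Examples show that the lower bound needs both boundedness and time invariance.

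*Notations*: Logarithms have base 2. For a vector, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm. For a set, $|\cdot|$ is its cardinality. The floor of a vector is taken entrywise. $H$ denotes Shannon entropy and $H_2$ the binary entropy function.

## 2 Preliminaries

### 2.1 Graph Theory

Consider a directed graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The agents share a clock with period $\Delta$. In each period, link $(i,j)$ carries an integer number $b_{ij}\ge0$ of bits from $i$ to $j$. The bits are chosen at the start of the period and arrive at its end. Define

$$R(S)=\frac1\Delta\sum_{i\in S,\ j\notin S}b_{ij},\qquad \rho=\min_{\emptyset\ne S\subsetneq\mathcal V}\frac{R(S)}{|S|}.$$

The following standard consequence of Edmonds' theorem says that the network can flood at rate $\rho$.

**Lemma 1.** Let $\rho>0$, and let each agent produce one bit every $1/\rho$ time units. A fixed routing schedule delivers all $N$ streams to all agents with bounded delay.

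**Proof**: Edmonds' theorem [18] states that a directed multigraph has $k$ edge-disjoint spanning out-trees rooted at $o$ if every nonempty vertex set not containing $o$ is entered by at least $k$ edges.

Group $N!$ periods into a frame. Each agent produces an integer number $b=\rho N!\Delta$ of bits per frame. Replace link $(i,j)$ by $N!b_{ij}$ parallel edges, and add a root $o$ with $b$ edges to each agent. For $S\subsetneq\mathcal V$, the set $\mathcal V\setminus S$ is entered by
$$b(N-|S|)+N!\Delta R(S)\ge bN$$
edges. Hence there are $bN$ edge-disjoint spanning out-trees. Each uses exactly one of the $bN$ edges leaving $o$. Deleting $o$ leaves $b$ spanning trees rooted at each agent. Launch one bit per frame into each tree, and advance it one level per frame. ∎

### 2.2 Entropy

Let $X=(X(t))_{t\in\mathbb R}$ be a strictly stationary process, and let $\xi$ be a finite-valued measurable function of its path. Write
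$$\xi_L(X)=\big(\xi(X(\cdot+t))\big)_{t=0}^{L-1}.$$
Then $H(\xi_L(X))/L$ converges to its infimum, denoted by $h(X,\xi)$. The Kolmogorov–Sinai entropy is $h(X)=\sup_\xi h(X,\xi)\in[0,\infty]$.

**Lemma 2** ([19, Chapter 4]). For jointly stationary $X$ and $Y$, the supremum defining $h(X,Y)$ may be restricted to functions of the form $(\xi(X),\zeta(Y))$. Hence $h(X,Y)\le h(X)+h(Y)$, with equality under independence. Entropy does not increase on passing to a factor. It is unchanged by adjoining the σ-field of events invariant under the unit shift.

**Lemma 3** (Fano's inequality [20]). Suppose that a random variable $\xi$ takes at most $M$ values and can be guessed from $\zeta$ with error probability at most $\alpha\le1/2$. Then $H(\xi\mid\zeta)\le H_2(\alpha)+\alpha\log M$.

Now let a continuous flow have a compact forward-invariant set $K\subset\mathbb R^n$. Let $\operatorname{sep}(T,\varepsilon)$ be the largest number of trajectories in $K$ whose pairwise uniform distances on $[0,T]$ exceed $\varepsilon$. The topological entropy is
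$$h_K=\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}\frac1T\log\operatorname{sep}(T,\varepsilon).$$
It is finite for a Lipschitz vector field, by Gronwall's inequality.

**Lemma 4** (variational principle [19], [21]). Suppose that $h_K<\infty$. For every $\eta>0$, there are an ergodic flow-invariant probability measure $\mu$ on $K$ and a finite-valued Borel map $\pi$ on $K$ such that trajectories with $r(0)\sim\mu$ satisfy
$$H\big(\pi(r(0)),\dots,\pi(r(L-1))\big)\ge L(h_K-\eta)\quad\text{for all }L\ge1.$$

## 3 Main results

### 3.1 Entropy of a sum of independent signals

Two independent sequences of fair bits have total entropy 2, but their sum has entropy 3/2. In continuous time, one summand can be shifted by an arbitrarily small amount without changing the law of the sum. This rules out any such loss.

**Theorem 1.** Let $X_1,\dots,X_k$ be independent, strictly stationary $\mathbb R^n$-valued processes indexed by $\mathbb R$, each continuous in probability. Then
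$$h(X_1+\dots+X_k)=h(X_1)+\dots+h(X_k).$$

**Proof**: By induction, it suffices to treat two processes $X$ and $Y$. Put $Z=X+Y$. Lemma 2 gives $h(Z)\le h(X)+h(Y)$, so we may assume that $h(Z)<\infty$. Define
$$Z^\tau(t)=X(t)+Y(t+\tau).$$
By independence and stationarity, $Z^\tau$ has the same law as $Z$.

First, we show that observing $Z^\tau$ in addition to $Z$ adds little entropy. Fix $\eta>0$ and choose $\xi$ with $h(Z,\xi)\ge h(Z)-\eta$. Under the law of $Z$, each indicator $1_{\{\xi=a\}}$ can be approximated in $L^1$ by a bounded continuous function of finitely many coordinates. The approximation error is the same for $Z^\tau$. Since $Z^\tau(t)\to Z(t)$ in probability, it follows that
$$\Pr\{\xi(Z^\tau)\ne\xi(Z)\}\to0\quad\text{as }\tau\to0.$$
By Lemma 3, we can fix $\tau$, the reciprocal of a positive integer, such that $H(\xi(Z^\tau)\mid\xi(Z))\le\eta$.

For every finite-valued $\zeta$ that determines $\xi$, the chain rule gives
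$$
\begin{aligned}
H(\zeta_L(Z),\zeta_L(Z^\tau))\le{}&H(\zeta_L(Z))+H(\xi_L(Z^\tau)\mid\xi_L(Z))\\
&+H(\zeta_L(Z^\tau)\mid\xi_L(Z^\tau)).
\end{aligned}
$$
The second term is at most $L\eta$. The third equals $H(\zeta_L(Z))-H(\xi_L(Z))$, whose limiting rate is at most $\eta$. Divide by $L$, let $L\to\infty$, and take the supremum over $\zeta$. By Lemma 2,
$$h(Z,Z^\tau)\le h(Z)+2\eta.\tag{1}$$

Second, we show that $(Z,Z^\tau)$ has the full entropy of $(X,Y)$. This pair determines all increments $Y(t+\tau)-Y(t)$. By telescoping, it determines $Y(t+j)-Y(t)$ for every integer $j\ge1$. For a real sequence $y=(y_j)_{j\ge1}$, define
$$\operatorname{med}(y)=\inf\Big\{a:\liminf_{J\to\infty}\tfrac1J\,|\{j\le J:y_j\le a\}|\ge\tfrac12\Big\},$$
and apply this definition entrywise to vector sequences. This measurable function is unchanged by a shift of the index and commutes with adding a constant. By the ergodic theorem, it is almost surely finite on a stationary sequence. Therefore, almost surely,
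$$Y(t)=\operatorname{med}\big((Y(t+j))_j\big)-\operatorname{med}\big((Y(t+j)-Y(t))_j\big).$$
The first term is invariant under the unit shift, and the second is a function of $(Z,Z^\tau)$. Thus $(Z,Z^\tau)$ and the invariant σ-field determine $Y$, and also $X=Z-Y$. By Lemma 2 and (1),
$$h(X)+h(Y)=h(Z,Z^\tau)\le h(Z)+2\eta.$$
Letting $\eta\to0$ completes the proof. ∎

**Remark 1.** When the entropies are finite, Theorem 1 says that the summands have zero conditional entropy rate given their sum. In this sense Furstenberg's filtering problem has a positive answer in continuous time without disjointness. Exact recovery need not be possible. For example, the sum cannot distinguish two identically distributed summands from their interchange.

### 3.2 Necessary data rates for distributed average tracking

Consider the model of [6] with a time-invariant nonlinearity:
$$\dot x_i=Ax_i+Bf(x_i)+Bu_i,\tag{2}$$
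$$\dot r_i=Ar_i+Bf(r_i).\tag{3}$$
Here $x_i,r_i\in\mathbb R^n$, and agent $i$ measures $x_i$ and $r_i$. The objective is
$$\lim_{t\to\infty}\big(x_i(t)-\bar r(t)\big)=0\quad\text{for all }i,\qquad \bar r=\frac1N\sum_{j=1}^Nr_j.\tag{4}$$

**Assumption 1.** The function $f$ is globally Lipschitz, with constant $\gamma$.

**Assumption 2.** The initial references range over a compact set $K$ that is forward invariant under (3).

Taking $A=0$ and $B=I$ covers every time-invariant Lipschitz vector field.

An *algorithm* is any causal rule for choosing inputs and outgoing bits that makes the closed loop well posed. Precisely, fix the initial states of the agents and their controllers. Then $x_i(t)$ and the bits sent by agent $i$ up to time $t$ must be Borel functions of $r_i(0)$ and the bits it has received by time $t$. The rule may use the whole model and network, with unlimited memory and gain.

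**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0<h'<h_K$. There is $\theta\in(0,1)$, depending only on $h'$, $K$ and system (3), with the following property. Suppose that, for an integer $l\ge1$ and fixed initial states of the agents and controllers, an algorithm achieves
$$\limsup_{t\to\infty}\|x_i(t)-\bar r(t)\|\le\theta^l/N\tag{5}$$
for all $i$ and all initial references in $K$. Then every nonempty $S\subsetneq\mathcal V$ satisfies
$$R(S)\ge h'\,\frac{|S|\,l}{|S|+l}.\tag{6}$$
In particular, achieving (4) for all initial references in $K$ requires $R(S)\ge|S|h_K$ for all such $S$, that is, $\rho\ge h_K$.

**Proof**: There are three steps.

First, we construct a filtered signal whose small increments reveal the reference. Put $\eta=(h_K-h')/5$, and take $\mu$ and $\pi$ from Lemma 4. Let $M$ be the number of values of $\pi$. Choose $\alpha\in(0,1/2)$ with
$$H_2(\alpha)+\alpha\log\max\{M,3^n\}\le\eta.$$
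Choose compact subsets of the level sets of $\pi$, with total measure at least $1-\alpha/2$. Let $\delta>0$ be such that their mutual distances in the maximum norm exceed $4\delta$.

For an integer $T\ge1$, define the linear operator
$$(\Lambda y)(t)=-\int_0^T(1-s/T)\,y(t+s)\,ds.$$
Let $r(0)\sim\mu$, $W=\Lambda r$ and $r_*=\mathbb E\,r(0)$. Integration by parts gives
$$\dot W(t)=r(t)-\frac1T\int_t^{t+T}r(s)\,ds.$$
By the ergodic theorem, we can fix $T$ such that $\mathbb E|\dot W(t)+r_*-r(t)|\le\alpha\delta/4$. Moreover, $|\dot W|\le\operatorname{diam}K$, and $\dot W$ is Lipschitz in $t$, uniformly over trajectories. Using Markov's inequality, we can therefore choose $\beta>0$ with $\beta\operatorname{diam}K\le\alpha/n$ and
$$\Pr\Big\{\Big|\frac{W(t+\tau)-W(t)}{\tau}+r_*-r(t)\Big|>\delta\Big\}\le\frac\alpha2\qquad(0<\tau\le\beta).\tag{7}$$
Fix an integer $\omega\ge\max\{2,1/(\beta\delta)\}$, and set $\theta=\alpha/(nT\omega)$. None of these constants depends on the network or the algorithm.

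Second, we bound the entropy of a quantized sum from below. Let $k=|S|$. Draw $r_i(0)$, $i\in S$, independently from $\mu$, and fix the other initial references. Put
$$W_i=\Lambda r_i,\qquad Z=\sum_{i\in S}W_i.$$
Let $U$ be uniform on $[0,1)^n$ and independent of the references. All entropies in the rest of this proof are conditional on $U$. For integers $j\ge0$, define
$$q_j(z)=\lfloor\omega^j(z+U)\rfloor.$$
Then $q_{j+1}(z)$ determines $q_j(z)$. If $z,z'$ are random vectors jointly independent of $U$, then
$$|z-z'|\le\omega^{-j}\alpha/n\ \text{ a.s.}\quad\Longrightarrow\quad H\big(q_j(z)-q_j(z')\big)\le\eta.\tag{8}$$
Indeed, the difference lies in $\{-1,0,1\}^n$ and is nonzero with probability at most $\alpha$.

Fix a horizon $L$ and write
$$[Z]_j=\big(q_j(Z(t))\big)_{t=0}^{L-1},\qquad a_j=\frac1LH([Z]_j),\qquad \Xi_i=\big(\pi(r_i(t))\big)_{t=0}^{L-1}.$$
For a given $j$, put $\tau=\beta\omega^{-j}$ and
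$$Z_i(t)=Z(t)+W_i(t+\tau)-W_i(t).$$
The process $Z_i$ is the sum with its $i$th summand shifted, so it has the same law as $Z$. Hence
$$H([Z_i]_{j+1}\mid[Z_i]_j)=L(a_{j+1}-a_j).\tag{9}$$
Since $|Z_i-Z|\le\tau\operatorname{diam}K\le\omega^{-j}\alpha/n$, (8) gives
$$H([Z_i]_j\mid[Z]_j)\le L\eta.\tag{10}$$

The values $q_{j+1}(Z(t))$ and $q_{j+1}(Z_i(t))$ determine $(Z_i(t)-Z(t))/\tau$ to within $1/(\omega\beta)\le\delta$. By (7), they determine $r_i(t)$ to within $2\delta$, except with probability at most $\alpha/2$. Selecting the nearest of the compact sets from the first step then gives $\pi(r_i(t))$, except with probability at most $\alpha$. By Lemma 3,
$$H(\Xi_i\mid[Z]_{j+1},[Z_i]_{j+1})\le L\eta.\tag{11}$$
The chain rule and (9)–(11) yield
$$H(\Xi_i\mid[Z]_{j+1})\le L(a_{j+1}-a_j+2\eta).$$
The $\Xi_i$ are independent, so Lemma 4 gives
$$k(h_K-\eta)\le\frac1LH\big((\Xi_i)_{i\in S}\big)\le a_{j+1}+k(a_{j+1}-a_j+2\eta).$$
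For $D_j=k(h_K-3\eta)-a_j$, this says that $D_{j+1}\le\frac{k}{k+1}D_j$. Since $a_0\ge0$ and $(1+1/k)^l\ge1+l/k$, we obtain, for every $L$,
$$a_l\ge(h_K-3\eta)\frac{kl}{k+l}.\tag{12}$$

Third, we bound the same entropy from above. Choose an agent $v\notin S$ and put
$$\hat Z=\Lambda\Big(Nx_v-\sum_{i\notin S}r_i\Big).$$
By induction over clock periods, all states and messages outside $S$ are determined by the bits that have arrived from $S$. Thus
$$H([\hat Z]_l)\le(L+T)R(S).$$
By (5) and the choice of $\theta$,
$$\limsup_{t\to\infty}|\hat Z(t)-Z(t)|\le T\theta^l/2<\omega^{-l}\alpha/n.$$
The event $\{|\hat Z(t)-Z(t)|>\omega^{-l}\alpha/n\}$ therefore has probability tending to zero. Because $q_l(Z(t))$ ranges over a fixed finite set, recording this event and the value of $q_l(Z(t))$ on it costs entropy $o(1)$. Off this event the argument for (8) applies. Hence
$$H\big(q_l(Z(t))\mid q_l(\hat Z(t))\big)\le\eta+o(1).$$
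Summing over $t<L$ gives $\limsup_{L\to\infty}a_l\le R(S)+\eta$. Together with (12) and $kl/(k+l)\ge1/2$, this proves (6).

If (4) holds, let $l\to\infty$ and then $h'\uparrow h_K$. ∎

**Remark 2.** Taking $S=\mathcal V\setminus\{v\}$ shows that (4) requires each agent to receive at least $(N-1)h_K$ bits per unit time. Digital links enter only in the third step. There, the bit count can be replaced by the mutual information between $(r_i(0))_{i\in S}$ and the signals received outside $S$. For almost sure tracking over noisy or analog channels, the same bound thus holds for that information rate.

**Remark 3.** The error must be very small before a bound of order $|S|$ can hold for all systems. If $f$ is known and analytic, each unit segment of a reference is approximated to within $\varepsilon$ by $O(\log(1/\varepsilon))$ Chebyshev coefficients. These can be computed in advance, rounded and summed along a bidirectional tree. This gives $\varepsilon$-accurate estimates of $\bar r$ at link rate $O(\log(1/\varepsilon)\log(N/\varepsilon))$.

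### 3.3 Adaptive distributed average tracking algorithm design

Theorem 2 allows full knowledge of the model. We now reach its threshold without knowing $f$, $\gamma$, $K$ or $h_K$.

**Assumption 3.** The pair $(A,B)$ is stabilizable.

As in [8], [10], each agent describes its reference before the description is needed. The model is replaced by Lorenz's forecasting from past analogues [22] and by dictionaries learned from the signal, in the spirit of [23].

Assume that $\rho>0$. To describe the coder, rescale time so that it emits one bit at each positive integer time, and drop the agent index.

*Forecasts.* At an integer time $t$, let $\lambda(t)$ be the largest integer $\lambda\in[1,t/2]$ for which some integer $s\in[0,t/2]$ satisfies
$$\|r(s)-r(t)\|\le2^{-\lambda^2}.$$
Let $s(t)$ be the least such $s$. If there is no such $\lambda$, put $\lambda(t)=0$. For $0\le u\le\lambda(t)$, the forecast of $r(t+u)$ is the already observed value $r(s(t)+u)$.

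*Dictionaries.* Keep a list $\mathcal D_{j,T}$ for each pair of integers $1\le j\le T$. At time $s+T$, for $s=0,1,\dots$, append the segment $r(s+\cdot)|_{[0,T]}$ if its uniform distance from every earlier entry exceeds $1/j$. Approximate entry number $a$ to within $1/j$ by a piecewise linear function $w_{j,T,a}$ with rational data, called a *word*. Put a self-delimiting description of $(j,T,a,w_{j,T,a})$ into a first-in, first-out queue. At each positive integer time, a finite and nonzero number of words enters the queue.

*Packets.* Packets are sent consecutively from time 1. Each begins with a flag bit and one bit taken from the queue. The coder and decoder maintain an integer *lead* $d$, initially zero. There are two kinds of packet.

- An *idle packet* consists of these two bits only. It changes $d$ to $\max\{d-2,0\}$.
- A *data packet* also contains a triple $(j,T,a)$ in Elias' prefix code [24], which uses $\log z+O(\log\log(4z))$ bits for an integer $z\ge1$. If the packet starts at time $t$ and has length $\ell$, it assigns $w_{j,T,a}$ to the interval $[t+d,t+d+T)$. It then changes $d$ to $d+T-\ell$.

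A triple is *admissible* at time $t$ if its word has been completely sent and
$$\max\{d,T\}\le\frac{\lambda(t)}2,\qquad \ell\le T-1,\qquad \sup_{0\le u\le T}\|w_{j,T,a}(u)-r(s(t)+d+u)\|\le\frac2j.\tag{13}$$
Among admissible triples with $T\le d/2$, the coder sends one with the largest $j$. If there is none, it sends any admissible triple. If no triple is admissible, it sends an idle packet. Ties are broken lexicographically.

The decoder's output $\hat r(t)$ is the value of the word assigned to time $t$. It is zero if no such assignment has been decoded yet.

**Algorithm 1:** Under Assumption 3, with $\rho>0$, construct the filters and controllers as follows.

1. Apply the coder to each $r_j$, and distribute its bits by Lemma 1. Agent $i$ decodes $\hat r_{ij}$ and forms $p_i=\frac1N\sum_j\hat r_{ij}$.
2. Choose $Q>0$, and solve $PA+A^TP-PBB^TP+Q=0$ for $P>0$.
3. In the original time scale, apply
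$$u_i=-(1+t)B^TP(x_i-p_i).\tag{14}$$

**Theorem 3.** Under Assumptions 1–3, if $\rho>h_K$, then Algorithm 1 achieves (4) for all $r_i(0)\in K$ and all $x_i(0)\in\mathbb R^n$. The algorithm depends only on the network and on $(A,B)$.

**Proof**: There are three steps. The first two use the coder's time scale, in which the entropy is $h_K/\rho<1$.

First, the forecasts become accurate over growing horizons. For each $\lambda$, finitely many points of the bounded set $\{r(0),r(1),\dots\}$ form a $2^{-\lambda^2}$-net of that set. Thus $\lambda(t)\ge\lambda$ for all large $t$, and so $\lambda(t)\to\infty$. Let $\Gamma$ be a Lipschitz constant of the rescaled vector field. By time invariance and Gronwall's inequality, the forecast error is at most
$$\varepsilon(t)=2^{-\lambda(t)^2}e^{\Gamma\lambda(t)}\longrightarrow0.\tag{15}$$

Second, we prove that $\hat r-r\to0$. Fix $j$ and a number $\kappa$ with $h_K/\rho<\kappa<1$. Dictionary entries are separated trajectory segments. For all large $T$, the size of $\mathcal D_{j,T}$ therefore never exceeds
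$$\operatorname{sep}(T,1/j)\le2^{\kappa T}.$$
Every packet using this dictionary has length at most $\kappa T+O(\log T)$. Fix $T_j\ge j$ so large that these lengths are at most $T_j-1$.

The dictionary $\mathcal D_{j,T_j}$ is finite, and every packet serves the queue, so all its words are eventually sent. Every segment of length $T_j$ starting at an integer time is within $2/j$ of one of these words. This includes the segment in (13). Consequently:

(∗) At every sufficiently late packet start with $d\le\lambda(t)/2$, some triple $(j,T_j,a)$ is admissible.

Apply (∗) with $j=1$. Eventually, an idle packet occurs only when $d>\lambda(t)/2$, and it leaves $d>\lambda(t)/2-2$. Every data packet increases $d$ by at least one. Since $\lambda(t)\to\infty$, it follows that $d\to\infty$.

Once $d\ge2$, an idle packet leaves $t+d$ unchanged, while a data packet advances $t+d$ by the length of its assigned interval. The assigned intervals thus cover a half-line without gaps or overlaps.

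Now fix any $j$. Eventually $T_j\le d/2$. By (∗) and the selection rule, every sufficiently late data packet has $T\le d/2$ and first index at least $j$. It is completely emitted by time $t+d/2$, and its interval starts at $t+d$. The network delay is bounded and $d\to\infty$, so late packets reach all agents before they are needed. By (13) and (15), the error on the assigned interval is at most $2/j+\varepsilon(t)$. Since $j$ is arbitrary, $\hat r-r\to0$. Hence $p_i-\bar r\to0$.

Third, the physical agents follow the average. Solutions of (2) and (14) exist for all time, because $f$ is globally Lipschitz and $p_i$ is piecewise continuous. Put
$$e=x_i-\bar r,\qquad \sigma=B^TPe,\qquad \nu=B^TP(p_i-\bar r),\qquad g=f(x_i)-\frac1N\sum_jf(r_j).$$
Then $\nu\to0$, $\|g\|\le\gamma(\|e\|+\operatorname{diam}K)$, and
$$\dot e=Ae+B\big(g-(1+t)(\sigma-\nu)\big).$$

Write $e=e_1+e_2$, where $e_2$ is the $P$-orthogonal projection of $e$ onto the range of $B$. Let $V_1=e_1^TPe_1$ and $V_2=e_2^TPe_2$. Below, $c_1,\dots,c_4$ are positive constants. Since $B^TPe_1=0$, the Riccati equation gives
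$$\dot V_1=-e_1^TQe_1+2e_1^TPAe_2\le-2c_1V_1+c_2V_2.\tag{16}$$
The map $B^TP$ is injective on the range of $B$, so $\|\sigma\|^2\ge c_3V_2$. Therefore
$$
\begin{aligned}
\dot V_2&=2e_2^TPAe+2\sigma^Tg-2(1+t)\sigma^T(\sigma-\nu)\\
&\le c_4(V_1+V_2+1)-(1+t)\big(c_3V_2-\|\nu\|^2\big).
\end{aligned}\tag{17}
$$

Let $V=\max\{c_1V_1/c_2,\,V_2\}$, and fix $\delta>0$. When the first entry attains the maximum, (16) gives $\dot V_1\le-c_1V_1$. When the second attains it and $V\ge\delta$, (17) gives $\dot V_2\le-c_1V_2$ for all sufficiently large $t$. Thus, after some time, $\dot V\le-c_1V$ almost everywhere on $\{V\ge\delta\}$. It follows that $\limsup V\le\delta$. Since $\delta$ is arbitrary, $e\to0$. ∎

**Remark 4.** Theorems 2 and 3 identify $\rho=h_K$ as the threshold, whether or not the nonlinearity is known. On a directed ring with equal link rates, the critical link rate is $(N-1)h_K$. If $h_K=0$, arbitrarily small positive rates on a strongly connected graph suffice. Theorem 3 gives no convergence rate and no bound on memory or input size. If $f$ is known, (14) can be replaced by the constant-gain law
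$$u_i=\frac1N\sum_jf(\hat r_{ij})-f(x_i)-B^TP(x_i-p_i),$$
since $A-BB^TP$ is Hurwitz.

**Remark 5.** Boundedness cannot be dropped from Theorem 2. Let $\dot r_i=r_i$ with $r_i(0)\in[0,1]$. The exponential growth rate of separated trajectories is $\log e$. The agents can sum successive blocks of $b$ binary digits of their initial references along a bidirectional tree, using $b+\lceil\log N\rceil$ bits per block on each link. For large $b$, any link rate above $\log e$ gives convergent estimates of $\bar r$, regardless of $N$.

**Remark 6.** Time invariance cannot be dropped either, so Theorem 2 does not extend to all functions $f(r,t)$ allowed in [6]. Take
$$A=\operatorname{diag}(4,-4),\qquad B=(-1,1)^T,\qquad f(r,t)=\psi(t)\chi(r^{(1)}+r^{(2)}).$$
Here $\psi\ge0$ is smooth, has period 1 and mean 1, and is supported within $1/8$ of the integers. The Lipschitz function $\chi$ equals 0 below $0.2$ and 1 above $0.3$.

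For $a\in\{0,1\}^{\mathbb Z}$, put $y_a(t)=a_m\psi(t)$ when $|t-m|\le1/2$. The bounded solution $r_a$ of $\dot r=Ar+By_a$ satisfies
$$r_a^{(1)}(t)+r_a^{(2)}(t)=\int_{\mathbb R}e^{-4|t-s|}y_a(s)\,ds.$$
For $|t-m|\le1/8$, this quantity is at least $e^{-1}>0.3$ if $a_m=1$. It is at most $2e^{-3}/(1-e^{-4})<0.2$ if $a_m=0$. Thus each $r_a$ solves the nonlinear equation. On the compact set of initial states $r_a(0)$, the time-one map is conjugate to the binary shift and has entropy 1.

However, $r_a$ is linear in $a$, so the average of $N$ such references depends only on the integer sums of their symbols. Agents that know the model can read their symbols from their initial references. On a bidirectional tree, they can compute two sums per unit time at link rate $2\lceil\log(N+1)\rceil$. At time $t$ they then know the sums for $0\le m\le2t-O(1)$, which determine $\bar r(t)$ with exponentially small error. A common periodic forcing can therefore reduce the cost from order $N$ to $O(\log N)$.

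## 4 Conclusions

Adding independent, stationary, stochastically continuous signals in continuous time preserves their total entropy. For time-invariant Lipschitz-type references in a compact forward-invariant set, asymptotic average tracking over a synchronous digital network is impossible when $\rho<h_K$. When $\rho>h_K$ and $(A,B)$ is stabilizable, it is achieved without knowledge of the nonlinearity, using growing memory and gain. Open problems include the critical case $\rho=h_K$, the exact rate at a prescribed nonzero error, and the threshold for references with a common time-varying forcing.

## References

[1] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, S. Martínez. Tutorial on dynamic average consensus. *IEEE Control Systems Magazine*, 39(3), 2019.

[2] D. P. Spanos, R. Olfati-Saber, R. M. Murray. Dynamic consensus on mobile networks. *IFAC World Congress*, 2005.

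[3] H. Bai, R. A. Freeman, K. M. Lynch. Robust dynamic average consensus of time-varying inputs. *IEEE Conference on Decision and Control*, 2010.

[4] F. Chen, Y. Cao, W. Ren. Distributed average tracking of multiple time-varying reference signals with bounded derivatives. *IEEE Trans. Automatic Control*, 57, 2012.

[5] R. Aldana-López, R. Aragüés, C. Sagüés. EDCHO: High order exact dynamic consensus. *Automatica*, 131, 2021.

[6] Y. Zhao, Y. Liu. Distributed average tracking for Lipschitz-type nonlinear dynamical systems. arXiv preprint, April 2017.

[7] A. V. Savkin. Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control. *Automatica*, 42, 2006.

[8] A. Matveev, A. Pogromsky. Observation of nonlinear systems via finite capacity channels: Constructive data rate limits. *Automatica*, 70, 2016.

[9] D. Liberzon, S. Mitra. Entropy and minimal bit rates for state estimation and model detection. *IEEE Trans. Automatic Control*, 63, 2018.

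[10] C. Kawan, S. Yüksel. On optimal coding of non-linear dynamical systems. arXiv:1711.06600.

[11] T. Li, M. Fu, L. Xie, J.-F. Zhang. Distributed consensus with limited communication data rate. *IEEE Trans. Automatic Control*, 56, 2011.

[12] C. Kawan, J.-C. Delvenne. Network entropy and data rates required for networked control. arXiv:1409.6037.

[13] B. K. Rai, B. K. Dey. On network coding for sum-networks. *IEEE Trans. Information Theory*, 58, 2012.

[14] H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Mathematical Systems Theory*, 1, 1967.

[15] R. Garbit. A note on Furstenberg's filtering problem. arXiv:0905.3879.

[16] E. Lindenstrauss, D. Meiri, Y. Peres. Entropy of convolutions on the circle. *Annals of Mathematics*, 149, 1999.

[17] J. Kułaga-Przymus, M. D. Lemańczyk. Entropy rate of product of independent processes. arXiv:2004.07648.

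[18] J. Edmonds. Edge-disjoint branchings. In *Combinatorial Algorithms* (R. Rustin, ed.), 1973.

[19] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

[20] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[21] T. Fisher, B. Hasselblatt. *Hyperbolic Flows*. European Mathematical Society, 2019.

[22] E. N. Lorenz. Atmospheric predictability as revealed by naturally occurring analogues. *Journal of the Atmospheric Sciences*, 26, 1969.

[23] J. Ziv, A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Trans. Information Theory*, 24, 1978.

[24] P. Elias. Universal codeword sets and representations of the integers. *IEEE Trans. Information Theory*, 21, 1975.
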